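# Frank–Wolfe Type Theorems for Polynomial Vector Optimization Problems with Non-Convenient Newton Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider polynomial vector optimization problems with inequality constraints whose data are non-degenerate at infinity. We ask for which Newton polyhedra weak section-boundedness from below forces the existence of a Pareto efficient solution. We introduce a combinatorial condition, admissibility, which is strictly weaker than convenience of the objectives. For admissible polyhedra and non-degenerate data, weak section-boundedness is equivalent to the existence of Pareto efficient solutions and to the compactness of all sections of the image set. When all vertices have even coordinates, admissibility is also necessary: every other tuple of polyhedra carries a non-degenerate, weakly section-bounded problem with no Pareto efficient solution. We also obtain sufficient conditions for solvability that allow the objectives to depend on different variables.

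**Key words:** *polynomial vector optimization, Newton polyhedron at infinity, admissibility, non-degeneracy, weak section-boundedness from below, Frank–Wolfe type theorems*

**Mathematics Subject Classification:** *90C29, 90C23, 52B20*

## 1 Introduction

We equip $\mathbf R^n$ with its standard inner product, write $[m]=\{1,\dots,m\}$, and read the inequalities $\le$ and $<$ between vectors coordinatewise. Given polynomials $f_1,\dots,f_s,g_1,\dots,g_p$ on $\mathbf R^n$, with $s\ge1$ and $p\ge0$, we study the problem

$$\mathrm{PVOP}(K,f):\qquad \mathbf R^s_+-\mathrm{Min}_{x\in K}f(x),$$

where $f=(f_1,\dots,f_s)$ and

$$K=\{x\in\mathbf R^n: g_j(x)\le0,\ j\in[p]\}.$$

The set $K$ is assumed nonempty, and $G=(f_1,\dots,f_s,g_1,\dots,g_p)$.

A point $x^*\in K$ is *Pareto efficient* if no $x\in K$ satisfies $f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. It is *weakly Pareto efficient* if no $x\in K$ satisfies $f(x)<f(x^*)$. These points form the sets $SOL^s(K,f)\subseteq SOL^w(K,f)$.

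The theorem of Frank and Wolfe [4] from 1956 says that a finite infimum of a quadratic function over a polyhedron is a minimum. Belousov and Klatte [1] obtained the same conclusion for convex polynomial programs. Lee, Li and Pham [8] recently allowed one convex polynomial constraint in a quadratic program. For non-convex data of arbitrary degree, Dinh, Hà and Pham [2] proved attainment when $G$ is convenient and non-degenerate at infinity. Pham [13] showed that, under a Mangasarian–Fromovitz property at infinity, only the objective has to be convenient.

In the vector case, Kim, Pham and Tuyen [7] treated unconstrained convenient non-degenerate problems with a bounded section. Liu, Huang and Hu [10, Theorem 3.10] proved that, for convenient non-degenerate $G$, the set $SOL^s(K,f)$ is nonempty exactly when $f$ is weakly section-bounded from below on $K$. Liu [9] gave existence results under regularity conditions on asymptotic cones. Most recently, Jiao, Lee and Pham [6] characterized solvability for a convenient $f$ on a closed semi-algebraic set, under a non-degeneracy condition with positive multipliers.

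The existence theorems of [2, 6, 7, 10, 13] that rest on Newton polyhedra all assume convenient objectives. Without convenience, the values that may be lost at infinity can be read off from special faces of the polyhedra [3, 11, 13]. We are not aware of an earlier description of the polyhedra for which solvability can actually fail.

This paper gives such a description in terms of a finite combinatorial condition on the Newton polyhedra of $G$, called *admissibility*.

- For admissible polyhedra, the equivalence of [10, Theorem 3.10] holds for all non-degenerate data, even if no component of $G$ is convenient (Theorem 3.3).
- For non-admissible polyhedra whose vertices have even coordinates, it fails for some non-degenerate data (Theorem 3.8).

Admissibility is unchanged by dilations. It is therefore the weakest dilation-invariant hypothesis on the polyhedra that can replace convenience in that theorem. This characterization appears to be new for $s=1$ as well.

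Section 2 introduces admissibility and the tools we need. Section 3 proves its sufficiency and its necessity, and then treats objectives whose polyhedra generate different cones.

## 2 Preliminaries

### 2.1 Weak section-boundedness from below

**Definition 2.1** (see [10]). The *section* of $f(K)$ at $b\in\mathbf R^s$ is $[f(K)]_b=\{y\in f(K):y\le b\}$. For $\bar x\in K$, let $K_{\bar x}=\{x\in K:f(x)\le f(\bar x)\}$. The map $f$ is *weakly section-bounded from below* on $K$ if there are $\bar x\in K$ and $\bar a\in\mathbf R^s$ such that no $x\in K_{\bar x}$ satisfies $f(x)<\bar a$.

**Proposition 2.2.** *The map $f$ is weakly section-bounded from below on $K$ if and only if $\max_if_i$ is bounded from below on $K$. This holds whenever $SOL^w(K,f)\neq\emptyset$.*

*Proof.* If $\max_if_i\ge a$ on $K$, take $\bar a=(a,\dots,a)$ and any $\bar x\in K$. If $\max_if_i(x^k)\to-\infty$ with $x^k\in K$, then for any $\bar x$ and $\bar a$ we eventually have $x^k\in K_{\bar x}$ and $f(x^k)<\bar a$. Finally, $x^*\in SOL^w(K,f)$ gives $\max_if_i(x)\ge\min_if_i(x^*)$ for all $x\in K$. □

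### 2.2 Newton polyhedra at infinity and non-degeneracy

Put $\mathbf T=(\mathbf R\setminus\{0\})^n$ and $\mathbf 1=(1,\dots,1)$, and let $e_1,\dots,e_n$ be the standard basis. For $J\subseteq[n]$, let $\mathbf R^J$ be the span of the $e_k$ with $k\in J$, and let $x_J$ be the orthogonal projection of $x$ onto $\mathbf R^J$. For $t>0$, put $t^w\cdot x=(t^{w_1}x_1,\dots,t^{w_n}x_n)$.

For $X\subseteq\mathbf R^n$, let $L(X)$ be the linear span of $X-X$. Let $\operatorname{var}(X)$ be the smallest $J$ with $X\subseteq\mathbf R^J$.

A *Newton polyhedron at infinity* is the convex hull $\mathcal N$ of the origin and finitely many points of $\mathbf N^n$. It is *convenient* if the cone it generates is $\mathbf R^n_+$, and *even* if all its vertices lie in $2\mathbf N^n$. The set $\mathcal N\cap\mathbf R^J$ is a face of $\mathcal N$, so it is the convex hull of the vertices lying in $\mathbf R^J$. For $w\in\mathbf R^n$, put

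$$d(w,\mathcal N)=\max_{\alpha\in\mathcal N}\langle w,\alpha\rangle\ge0,\qquad \mathcal N^w=\{\alpha\in\mathcal N:\langle w,\alpha\rangle=d(w,\mathcal N)\}.$$

As for any polytope, for each $u\in\mathbf R^n$ we have

$$\mathcal N^{w+\varepsilon u}=(\mathcal N^w)^u\quad\text{for all small }\varepsilon>0.\tag{2.1}$$

For a polynomial $h=\sum h_\alpha x^\alpha$, let $\mathcal N(h)$ be the convex hull of the origin and the support of $h$. We call $h$ convenient if $\mathcal N(h)$ is. Put

$$h_w(x)=\sum_{\alpha\in\mathcal N(h)^w}h_\alpha x^\alpha,\qquad Dh(x)=\Big(x_k\frac{\partial h}{\partial x_k}(x)\Big)_{k\in[n]}=\sum_\alpha h_\alpha x^\alpha\,\alpha .$$

The derivative of $h(e^{\varepsilon u}\cdot x)$ at $\varepsilon=0$ is $\langle u,Dh(x)\rangle$. The definitions give

$$\lim_{t\to\infty}t^{-d(w,\mathcal N(h))}\,h\big((t^w\cdot x)_J\big)=h_w(x)\quad\text{if }\mathcal N(h)^w\subseteq\mathbf R^J,\tag{2.2}$$

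$$Dh_w(x)\in L(\mathcal N(h)^w)\quad\text{if }h_w(x)=0.\tag{2.3}$$

**Definition 2.3.** A polynomial map $T=(T_1,\dots,T_m)$ is *non-degenerate at infinity* if the vectors

$$DT_{l,w}(x)\quad\text{with }T_{l,w}(x)=0\tag{2.4}$$

are linearly independent for every $x\in\mathbf T$ and every $w$ with $\max_ld(w,\mathcal N(T_l))>0$. It is *positively non-degenerate* if, for all such $x$ and $w$, no nontrivial nonnegative combination of the vectors (2.4) vanishes.

**Remark 2.4.** The first notion is the rank condition of [2] and [10, Definition 2.10]. For fixed polyhedra it holds for almost all coefficients. Indeed, dividing each $T_{l,w}$ by a vertex monomial turns one coefficient into an additive constant, and Sard's theorem applies.

The second notion is weaker, and the idea of using only positive multipliers is taken from [6, 13]. By Gordan's theorem, it says that some $u$ has negative inner product with every vector in (2.4).

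The next lemma is an elementary version of a standard compactness argument from toric geometry.

**Lemma 2.5.** *Let $T_1,\dots,T_m$ be polynomials and let $\{x^k\}\subseteq\mathbf R^n$. After passing to a subsequence, there are $w\in\mathbf R^n$, $z\in\mathbf T$ and numbers $\rho_{l,k}\ge1$ such that*

$$T_l(x^k)/\rho_{l,k}\to T_{l,w}(z),\qquad l\in[m].$$

*Here $\rho_{l,k}=1$ if $d(w,\mathcal N(T_l))=0$, and $\rho_{l,k}\to\infty$ otherwise.*

*Proof.* Moving $x^k$ so that each $T_l(x^k)$ changes by at most $1/k$, we may assume $x^k\in\mathbf T$. Let $P$ consist of the origin and the supports of all the $T_l$. Pass to a subsequence along which $x^k=e^{u^k}\cdot\eta$ with a fixed $\eta\in\{\pm1\}^n$, and $\langle u^k,\beta\rangle$ converges in $[-\infty,\infty]$ for each $\beta\in P-P$.

Let $H$ be the span of those $\beta$ for which the limit is finite. Write $u^k=a^k+b^k$ with $a^k\in H$ and $b^k\in H^\perp$. Then $a^k$ converges to some $a$. For each $\beta\in P-P$, the sequence $\langle b^k,\beta\rangle$ is either identically zero or tends to $\pm\infty$. After discarding finitely many terms, its sign does not depend on $k$.

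Let $w$ be any of the remaining $b^k$, and let $z=e^a\cdot\eta$. Choose $\alpha_l\in P\cap\mathcal N(T_l)^w$ and put $\rho_{l,k}=\exp\langle b^k,\alpha_l\rangle$. Taking $\beta=\alpha_l$ gives the assertions on $\rho_{l,k}$. For $\alpha$ in the support of $T_l$,

$$(x^k)^\alpha/\rho_{l,k}=(e^{a^k}\cdot\eta)^\alpha\exp\langle b^k,\alpha-\alpha_l\rangle.$$

This tends to $z^\alpha$ if $\alpha\in\mathcal N(T_l)^w$, and to $0$ otherwise. □

### 2.3 Admissible Newton polyhedra

Consider a tuple $(\mathcal N_1,\dots,\mathcal N_s;\mathcal M_1,\dots,\mathcal M_p)$ of Newton polyhedra at infinity. The *tuple of $G$* is given by $\mathcal N_i=\mathcal N(f_i)$ and $\mathcal M_j=\mathcal N(g_j)$.

Let $C_i$ be the cone generated by $\mathcal N_i$, and let $C=C_1+\dots+C_s$. The polar cone $C^\circ=\bigcap_iC_i^\circ$ consists of the $w$ with $d(w,\mathcal N_i)=0$ for all $i$. For $w\in C^\circ$, put

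$$C^w=C\cap w^\perp,\qquad J(w)=\operatorname{var}\big(C^w\cup\mathcal M_1^w\cup\dots\cup\mathcal M_p^w\big).$$

Thus $J(w)$ lists the variables that occur on the faces selected by $w$.

**Definition 2.6.** A set $B\subseteq[p]$ is a *splitting set* for $w\in C^\circ$ if

(a) $w$ is orthogonal to $C\cap\mathbf R^{J(w)}$ and to $\mathcal M_j\cap\mathbf R^{J(w)}$ for every $j\in B$;

(b) the subspaces $U=L(C^w)+\sum_{j\in B}L(\mathcal M_j^w)$ and $U'=\sum_{j\notin B}L(\mathcal M_j^w)$ satisfy $U\cap U'=\{0\}$.

The tuple is *admissible* if

(A1) $C_1=\dots=C_s$;

(A2) every $w\in C^\circ$ has a splitting set.

**Remark 2.7.** All the selected faces lie in $\mathbf R^{J(w)}$. Hence (a) gives

$$\mathcal N_i^w=\mathcal N_i\cap\mathbf R^{J(w)}\quad(i\in[s]),\qquad\mathcal M_j^w=\mathcal M_j\cap\mathbf R^{J(w)}\quad(j\in B).\tag{2.5}$$

So the face polynomials of the objectives and of the constraints in $B$ are restrictions to a coordinate subspace. By (b), the other face polynomials can be varied independently of them.

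The conditions depend on $w$ only through the selected faces, so there are finitely many cases to check. They are unchanged when any polyhedron is dilated by a positive integer.

**Proposition 2.8.** *Condition (A2) implies $C=\mathbf R^n_+\cap L(C)$. For $p=0$, the two conditions are equivalent.*

*Proof.* By (a), every face of $C$ has the form $C\cap\mathbf R^J$. Suppose $\beta\in\mathbf R^n_+\cap L(C)$ and $\beta\notin C$. Take $\alpha$ in the relative interior of $C$, and let $\gamma$ be the last point of $C$ on the segment from $\alpha$ to $\beta$. Then $\gamma$ lies in a proper face $C\cap\mathbf R^J$. But $\gamma\ne\beta$, so $\gamma_k>0$ for all $k\in\operatorname{var}(C)$. Thus $C\subseteq\mathbf R^J$, a contradiction.

Conversely, every face of $\mathbf R^n_+\cap L(C)$ is obtained by setting some coordinates to zero. This gives (a) when $p=0$, and (b) is then automatic. □

For $p=0$, condition (a) is the notion of a feasible facial set, which Geiger, Meek and Sturmfels [5] used to describe images of monomial maps. The failure of (a) is closely related to the bad faces of [11].

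**Proposition 2.9.** *Let $I\subseteq[n]$, and suppose $C_i=\mathbf R^n_+\cap\mathbf R^I$ for all $i$. Put $S_j=\operatorname{var}(\mathcal M_j)\setminus I$. Suppose that for each $j$ there are positive integers $a_{jk}$, $k\in S_j$, such that $a_{jk}e_k\in\mathcal M_j$ and every $\alpha\in\mathcal M_j$ satisfies*

$$\sum_{k\in S_j}\alpha_k/a_{jk}\le1,\quad\text{with equality only if }\alpha_I=0.$$

*Then the tuple is admissible.*

*Proof.* Let $w\in C^\circ$, so that $w_I\le0$. Put

$$O=\{k:w_k=0\},\qquad P=\{k:w_k>0\},\qquad B=\{j:S_j\cap P=\emptyset\}.$$

For $j\in B$, we have $w_k\le0$ on $\operatorname{var}(\mathcal M_j)$. Hence $\mathcal M_j^w=\mathcal M_j\cap\mathbf R^{O\cup P}\subseteq\mathbf R^O$, and the same holds for $C$.

For $j\notin B$, let $\mu=\max_{k\in S_j}a_{jk}w_k>0$. Then $\langle w,\alpha\rangle\le\mu$ on $\mathcal M_j$, and this value is attained. Equality forces $\alpha_I=0$, and also $\alpha_k=0$ for each $k\in S_j$ with $a_{jk}w_k<\mu$. So $\mathcal M_j^w\subseteq\mathbf R^P$.

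Therefore $J(w)\subseteq O\cup P$, which gives (a). Since $U\subseteq\mathbf R^O$ and $U'\subseteq\mathbf R^P$, condition (b) also holds. □

With $I=[n]$, this covers convenient objectives and arbitrary constraint polyhedra. For every $I$, the hypothesis on $\mathcal M_j$ holds if $\mathcal M_j$ is a *coordinate simplex*, that is, the convex hull of the origin and points $a_ke_k$, $k\in S$, for some $S\subseteq[n]$.

Definition 2.3 imposes nothing in a direction $w$ whose faces all contain the origin. The following lemma lets us replace such a direction by one where non-degeneracy applies.

**Lemma 2.10.** *Assume (A2) and $C\ne\{0\}$. For every $w\in C^\circ$, there are a splitting set $B$ for $w$ and a vector $\hat w$ such that $\mathcal M_j^{\hat w}=\mathcal M_j^w$ for all $j\notin B$, and $d(\hat w,\mathcal N)>0$ for some member $\mathcal N$ of the tuple.*

*Proof.* If some $d(w,\mathcal M_j)>0$, take $\hat w=w$ and any splitting set.

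Otherwise, let $V$ be the set of all vertices of all members of the tuple, and let $J=J(w)$. The set

$$W=\{w':w'_J=w_J,\ \langle w',v\rangle\le0\text{ for all }v\in V\}$$

contains $w$. For $w'\in W$, we have $C^w\subseteq C^{w'}$ and $\mathcal M_j^w\subseteq\mathcal M_j^{w'}$, and $J(w')=\operatorname{var}(V\cap w'^\perp)$ contains $J$. Choose $w'\in W$ orthogonal to as many points of $V$ as possible, and let $J'=J(w')$.

We claim that $V\subseteq\mathbf R^{J'}$. Every $v\in V\setminus\mathbf R^{J'}$ satisfies $\langle w',v\rangle<0<\langle\mathbf 1-\mathbf 1_{J'},v\rangle$. If such a $v$ existed, then for a suitable $\tau>0$ the vector $w'+\tau(\mathbf 1-\mathbf 1_{J'})$ would lie in $W$ and be orthogonal to more points of $V$. This proves the claim.

Let $B$ be a splitting set for $w'$. By the claim, $w'$ is orthogonal to $C$ and to $\mathcal M_j$ for $j\in B$. Since $w'_J=w_J$, the set $B$ satisfies (a) for $w$. The inclusions of faces above show that it also satisfies (b) for $w$.

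Choose $0\ne\alpha\in C=C^{w'}$. By (b) for $w'$, there is a vector $u$ with $\langle u,\alpha\rangle>0$ and $u\perp L(\mathcal M_j^{w'})$ for all $j\notin B$. Put $\hat w=w'+\varepsilon u+\delta w$, choosing first $\varepsilon>0$ and then $\delta>0$ small. Then $\langle\hat w,\alpha\rangle>0$, so $\hat w\notin C^\circ$. Two applications of (2.1) give $\mathcal M_j^{\hat w}=(\mathcal M_j^{w'})^w=\mathcal M_j^w$ for $j\notin B$. □

A *circuit* in a finite family of vectors is a minimal linearly dependent subfamily. We use Whitney's theorem that "being the same member or lying in a common circuit" is an equivalence relation on the family [12, Section 4.1].

**Lemma 2.11.** *For any subspaces $L_0,L_1,\dots,L_p$ of $\mathbf R^n$, there is a set $B\subseteq[p]$ with the following properties.*

(i) *$(L_0+\sum_{j\in B}L_j)\cap\sum_{j\notin B}L_j=\{0\}$.*

(ii) *Each element of $B$ lies in a set $A\subseteq[p]$ for which there are linearly independent vectors $\nu_j\in L_j$, $j\in A$, with $\sum_{j\in A}\nu_j\in L_0$.*

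*Proof.* If $L_0=\{0\}$, take $B=\emptyset$. Otherwise, for each nonzero $L_j$ form a list consisting of a basis and the sum of that basis. Consider the disjoint union of these lists. Each list is a circuit, so it lies in one equivalence class. Let $X$ be the class containing list $0$, and let $B$ consist of the $j\ge1$ whose lists lie in $X$.

If (i) failed, the union of a basis chosen from $X$ and a basis chosen from its complement would be dependent. It would contain a circuit meeting both sides, which is impossible.

For $j_0\in B$, take a circuit meeting lists $0$ and $j_0$. Let $A$ index the lists other than list $0$ that it meets. In the linear relation of this circuit, let $\nu_j$ be the sum of the terms from list $j$. All coefficients of the relation are nonzero, and the members of the circuit outside list $0$ are independent. Hence the $\nu_j$, $j\in A$, are independent, and their sum lies in $L_0$. □

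## 3 Existence Results

### 3.1 Frank–Wolfe type theorem for admissible polyhedra

We first show that certain limiting values of $f$ are taken at feasible points. Write $f_w=(f_{1,w},\dots,f_{s,w})$.

**Lemma 3.1.** *Assume that $G$ is positively non-degenerate and that its tuple satisfies (A2). Let $w\in C^\circ$ and $z\in\mathbf T$ satisfy $g_{j,w}(z)\le0$ for all $j$. Then $f_w(z)\in f(K)$.*

*Proof.* If $C=\{0\}$, then $f$ is constant and there is nothing to prove. Otherwise take $B$ and $\hat w$ from Lemma 2.10, and put $J=J(w)$.

For $j\notin B$ we have $g_{j,w}=g_{j,\hat w}$. Positive non-degeneracy at $\hat w$ gives a vector $u$ such that

$$\langle u,Dg_{j,w}(z)\rangle<0\quad\text{whenever }j\notin B\text{ and }g_{j,w}(z)=0.$$

By (2.3), these vectors $Dg_{j,w}(z)$ lie in $U'$. Since $U\cap U'=\{0\}$, there is $u'$ with $u'\perp U$ and $u'-u\perp U'$. For small $\varepsilon>0$, the point $z'=e^{\varepsilon u'}\cdot z$ therefore satisfies $g_{j,w}(z')<0$ for all $j\notin B$.

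Put $x(t)=(t^w\cdot z')_J$. By (2.2), $g_j(x(t))<0$ for $j\notin B$ and large $t$.

The faces in (2.5) contain the origin, so they lie in $U\cap w^\perp$. They are thus orthogonal to both $u'$ and $w$. By (2.5), for every $t>0$,

$$f(x(t))=f_w(t^w\cdot z')=f_w(z),\qquad g_j(x(t))=g_{j,w}(z)\le0\quad(j\in B).$$

So $x(t)\in K$ for large $t$, and $f(x(t))=f_w(z)$. □

**Lemma 3.2.** *Assume that $G$ is positively non-degenerate and that its tuple satisfies (A2). Let $b<b'$, and suppose that $[f(K)]_b$ is not compact. Then there are $w\notin C^\circ$ and $z'\in\mathbf T$ such that $x(t)=t^w\cdot z'$ has the following properties.*

(i) *$x(t)\in K$ and $f(x(t))<b'$ for all large $t$.*

(ii) *$f_i(x(t))\to-\infty$ for every $i$ with $w\notin C_i^\circ$.*

*Proof.* Choose $x^k\in K$ with $f(x^k)\le b$ such that no subsequence of $\{f(x^k)\}$ converges to a point of the section. Apply Lemma 2.5 to $G$. The resulting $w$ and $z$ satisfy

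$$g_{j,w}(z)\le0\ \ (j\in[p]),\qquad f_{i,w}(z)\le0\ \ (w\notin C_i^\circ),\qquad f_{i,w}(z)\le b_i\ \ (w\in C_i^\circ).$$

If $w\in C^\circ$, then $f(x^k)\to f_w(z)$, and this point belongs to the section by Lemma 3.1. Hence $w\notin C^\circ$.

Positive non-degeneracy now applies at $w$. It gives a point $z'=e^{\varepsilon u}\cdot z$ at which the first two groups of inequalities are strict, while $f_{i,w}(z')<b_i'$ in the third group. Both assertions follow from (2.2) with $J=[n]$. □

**Theorem 3.3.** *Assume that $G$ is positively non-degenerate and that its tuple of Newton polyhedra is admissible. Then the following statements are equivalent.*

(i) *$f$ is weakly section-bounded from below on $K$.*

(ii) *Every section of $f(K)$ is compact.*

(iii) *For every $x\in K$ there is $x^*\in SOL^s(K,f)$ with $f(x^*)\le f(x)$.*

(iv) *$SOL^s(K,f)\ne\emptyset$.*

(v) *$SOL^w(K,f)\ne\emptyset$.*

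*Proof.* "(i) ⇒ (ii)": If some section is not compact, take $w$ and $x(t)$ from Lemma 3.2. By (A1), $w\notin C_i^\circ$ for every $i$. Hence $\max_if_i(x(t))\to-\infty$, which contradicts Proposition 2.2.

"(ii) ⇒ (iii)": Minimize the sum of the coordinates over the nonempty compact set $[f(K)]_{f(x)}$. Any $x^*\in K$ that $f$ maps to a minimizer is Pareto efficient.

The implications (iii) ⇒ (iv) ⇒ (v) are immediate, and (v) ⇒ (i) is part of Proposition 2.2. □

**Remark 3.4.** By Proposition 2.9 with $I=[n]$, Theorem 3.3 contains [10, Theorem 3.10] and the attainment theorem of [2]. The case of convenient objectives is close to [6, 13], and we do not claim it as new. Those papers use other non-degeneracy conventions, and [6] allows feasible sets that are not treated here.

For convenient objectives, [2, 6, 10] obtain coercivity. This is impossible for admissible polyhedra in general, as Example 3.6 shows. Lemma 3.1 takes its place.

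The next two examples illustrate Theorem 3.3.

**Example 3.5.** On $\mathbf R^3$, let

$$f_1=x_1^3+x_2^2+1,\qquad f_2=-x_1^3+x_2^2+2,\qquad g_1=x_3^2+x_1x_2x_3+1.$$

No component is convenient, but the tuple is admissible by Proposition 2.9 with $I=\{1,2\}$.

We check non-degeneracy, so let $w\ne0$ and $x\in\mathbf T$. Either $f_{1,w}+f_{2,w}>0$, or these two polynomials are $\pm x_1^3$. So at most one of them vanishes at $x$, and then its vector $Df_{i,w}(x)$ is nonzero with third coordinate $0$. If $g_{1,w}$ has two terms and vanishes at $x$, then the third coordinate of $Dg_{1,w}(x)$ is nonzero. If it has three terms, then $Dg_{1,w}(x)\ne0$ and $w$ is a multiple of $(1,-1,0)$, so both $f_{i,w}$ are monomials.

Neither objective is bounded from below on $K$, but $f_1+f_2\ge3$. Hence $SOL^s(K,f)\ne\emptyset$.

**Example 3.6.** Let $p=0$ and $x=(y,y')\in\mathbf R^{n_1}\times\mathbf R^{n_2}$. Let $f_i(x)=F_i(yy'^{\top})$, where each $F_i$ is a convenient polynomial in the entries of an $n_1\times n_2$ matrix. Then

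$$C_i=\Big\{(\alpha,\alpha')\ge0:\sum_k\alpha_k=\sum_l\alpha'_l\Big\},$$

so the tuple is admissible by Proposition 2.8. Theorem 3.3 applies whenever $f$ is positively non-degenerate. Yet every set $K_{\bar x}$ is unbounded, since $f(ty,y'/t)=f(y,y')$ and $f(y,0)=f(0,0)$.

### 3.2 Necessity of admissibility

We build counterexamples from quadratic forms in monomials. For an even polyhedron $\mathcal N$, let $V$ be the set of all $v$ such that $2v$ is a vertex. Let $V^w=\{v\in V:2v\in\mathcal N^w\}$. Note that $0\in V$.

Let $q$ be a quadratic form in variables $m_v$, $v\in V$, in which every $m_v^2$ has a nonzero coefficient. Substituting $m_v=x^v$ gives a polynomial $h$ with $\mathcal N(h)=\mathcal N$. For any $w'$, the face polynomial $h_{w'}$ is obtained by substituting

$$m_v=x^v\quad(v\in V^{w'}),\qquad m_v=0\quad(v\notin V^{w'}).\tag{3.1}$$

In particular, if $q$ is definite, no face polynomial of $h$ vanishes on $\mathbf T$.

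Once $w$ is fixed, put $c_v=1$ for $v\in V^w$ and $c_v=0$ for the other $v\in V$. We will use the following observation:

$$\text{if }x_k\ne0\text{ for all }k\in J\text{ and }x^v=0\text{ for all }v\in V\setminus V^w,\text{ then }w\perp\mathcal N\cap\mathbf R^J.\tag{3.2}$$

Indeed, $\mathcal N\cap\mathbf R^J$ is then contained in $\mathcal N^w$, and it contains the origin. In expressions $\langle\nu,\log|x|\rangle$ below, only the coordinates with $\nu_k\neq0$ are involved.

**Lemma 3.7.** *Let $\mathcal M_1,\dots,\mathcal M_p$ be even, with half-vertex sets $V_1,\dots,V_p$, and let $w\in\mathbf R^n$. Let $A\subseteq[p]$, possibly empty, and let $\nu_j\in L(\mathcal M_j^w)$, $j\in A$, be linearly independent. Then there are polynomials $g_j$ with $\mathcal N(g_j)=\mathcal M_j$ and the following properties.*

(i) *If $g_j(x)\le0$, then $x_k\ne0$ for all $k\in\operatorname{var}(\mathcal M_j^w)$.*

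(ii) *If $j\in A$ and $g_j(x)\le0$, then $\langle\nu_j,\log|x|\rangle\le0$. In case of equality, $x^v=0$ for all $v\in V_j\setminus V_j^w$.*

(iii) *For all $w'\in\mathbf R^n$ and $x\in\mathbf T$, the vectors $Dg_{j,w'}(x)$ with $g_{j,w'}(x)=0$ are linearly independent.*

(iv) *There are points $z\in\mathbf T$ arbitrarily close to $\mathbf 1$ with $g_{j,w}(z)<0$ for all $j$.*

*Proof.* Fix $v_j\in V_j^w$. For $j\in A$, write $\nu_j=\sum_{v\in V_j^w}\lambda_vv$ with $\sum_v\lambda_v=0$. We suppress the dependence of $\lambda$ and $c$ on $j$. Put $g_j=a_jQ_j+\ell_j$, where

$$Q_j=\sum_{v\in V_j}(x^v-c_vx^{v_j})^2,\qquad
\ell_j=\begin{cases}x^{v_j}\sum_{v\in V_j^w}\lambda_vx^v,&j\in A,\\ -x^{2v_j},&j\notin A.\end{cases}$$

Take $a_j\ge4$ for all $j$, and $a_j\ge2\|\lambda\|$ for $j\in A$. For $v\ne v_j$, the coefficient of $x^{2v}$ in $g_j$ is $a_j$. The coefficient of $x^{2v_j}$ is $a_j(|V_j^w|-1)+\lambda_{v_j}$ if $j\in A$, and $a_j(|V_j^w|-1)-1$ otherwise. It is nonzero because $|V_j^w|\ge2$ for $j\in A$. Thus $\mathcal N(g_j)=\mathcal M_j$.

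(i) Let $g_j(x)\le0$. If $x^{v_j}=0$, the term $v=0$ of $Q_j$ gives $g_j(x)\ge a_j$, which is impossible. So we may put $h_v=x^v/x^{v_j}-c_v$. The inequality $g_j(x)\le0$ becomes

$$a_j\|h\|^2+\sum_{v\in V_j^w}\lambda_vh_v\le0\quad(j\in A),\qquad a_j\|h\|^2\le1\quad(j\notin A).$$

In both cases $\|h\|\le1/2$. Hence $x^v\ne0$ for all $v\in V_j^w$.

(ii) Since $|\log(1+r)-r|\le r^2$ for $|r|\le1/2$,

$$\langle\nu_j,\log|x|\rangle=\sum_{v\in V_j^w}\lambda_v\log(1+h_v)\le\sum_{v\in V_j^w}\lambda_vh_v+\|\lambda\|\,\|h\|^2\le-\frac{a_j}2\|h\|^2.$$

If the left side is zero, then $h=0$, which gives the second assertion.

(iii) Fix $w'$. Let $Q_j'$ and $\ell_j'$ arise from $Q_j$ and $\ell_j$ through (3.1), so that $g_{j,w'}=a_jQ_j'+\ell_j'$. Let $Z_j$ be the zero set of $Q_j'$ in $\mathbf T$. At a point of $Z_j$, the nonzero vector $(m_v)$ in (3.1) is proportional to $(c_v)$. So $Z_j$ is empty unless $V_j^{w'}=V_j^w$, in which case

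$$Z_j=\{x\in\mathbf T:x^v=x^{v_j}\text{ for all }v\in V_j^w\}.$$

For $x\in Z_j$, direct calculation gives

$$g_{j,w'}(x)=-x^{2v_j}<0\quad(j\notin A),\qquad g_{j,w'}(x)=0,\ \ Dg_{j,w'}(x)=x^{2v_j}\nu_j\quad(j\in A).\tag{3.3}$$

For $A'\subseteq A$ and $R\subseteq[p]\setminus A'$, put

$$Y=\Big(\mathbf T\cap\bigcap_{j\in A'}Z_j\Big)\setminus\bigcup_{j\in R}Z_j,\qquad\Lambda=\sum_{j\in A'}L(\mathcal M_j^w).$$

In the coordinates $\log|x|$ on each orthant, $Y$ is an open, possibly empty, subset of $\Lambda^\perp$. Consider the smooth map $\theta=(-\ell_j'/Q_j')_{j\in R}$ on $Y$. As $w'$, $A'$ and $R\neq\emptyset$ vary, only finitely many such maps occur, and none depends on the $a_j$. By Sard's theorem, we can choose the $a_j$, subject to the lower bounds above, so that $(a_j)_{j\in R}$ is always a regular value.

Now let $x\in\mathbf T$. Divide the indices $j$ with $g_{j,w'}(x)=0$ into the set $A'$ of those with $x\in Z_j$ and the set $R$ of the others. By (3.3), $A'\subseteq A$. Moreover, $x\in Y$ and $\theta(x)=(a_j)_{j\in R}$.

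For $j\in R$, we have $Dg_{j,w'}(x)=-Q_j'(x)D\theta_j(x)$, and these vectors are independent modulo $\Lambda$. For $j\in A'$, the vectors $Dg_{j,w'}(x)=x^{2v_j}\nu_j$ are independent and lie in $\Lambda$. This proves (iii).

(iv) Choose $u$ with $\langle u,\nu_j\rangle<0$ for all $j\in A$. By (3.3) with $w'=w$ and $x=\mathbf 1$, the points $z=e^{\varepsilon u}\cdot\mathbf 1$ have the required property for small $\varepsilon>0$. □

**Theorem 3.8.** *Let $(\mathcal N_1,\dots,\mathcal N_s;\mathcal M_1,\dots,\mathcal M_p)$ be a tuple of even Newton polyhedra at infinity that is not admissible. Then it is the tuple of a map $G$, non-degenerate at infinity, such that $K\ne\emptyset$, $f$ is weakly section-bounded from below on $K$, and $SOL^s(K,f)=\emptyset$.*

*If (A1) holds, one can also arrange that every $f_i$ is bounded from below and $SOL^w(K,f)=\emptyset$.*

*Proof.* For an even $\mathcal N$, put

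$$\psi_{\mathcal N}=-\sum_{v\in V}x^{2v}.$$

For a fixed $w$ with $d(w,\mathcal N)=0$, also put

$$\varphi_{\mathcal N}=1+\sum_{v\in V}(x^v-c_v)^2.$$

Both come from definite quadratic forms; for $\varphi_{\mathcal N}$ the form is $m_0^2+\sum_v(m_v-c_vm_0)^2$. So both have Newton polyhedron $\mathcal N$, and their face polynomials have no zeros in $\mathbf T$. Moreover, $\varphi_{\mathcal N}\ge1$ and $(\varphi_{\mathcal N})_w(\mathbf 1)=1$. The equality $\varphi_{\mathcal N}(x)=1$ means that $x^v=c_v$ for all $v\in V$.

*Case 1: (A1) fails.* Let $I(w)=\{i:w\in C_i^\circ\}$. The polar cones are not all equal, so $\emptyset\ne I(w)\ne[s]$ for some $w$. Among such $w$, choose one that minimizes the number of pairs $(i,v)$, where $i\in I(w)$ and $v$ is a vertex of $\mathcal N_i$ with $\langle w,v\rangle<0$. Put $J_i=\operatorname{var}(\mathcal N_i^w)$.

We claim that, for $i\in I(w)$,

$$w\perp\mathcal N_i\cap\mathbf R^{J_i}\quad\text{implies}\quad w\perp\mathcal N_i.\tag{3.4}$$

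Suppose not. Then some vertices of $\mathcal N_i$ lie outside $\mathbf R^{J_i}$, and all of these have $\langle w,v\rangle<0$. Put $w'=w+\tau(\mathbf 1-\mathbf 1_{J_i})$, with the largest $\tau>0$ for which $i\in I(w')$. One of these vertices is then orthogonal to $w'$. Since $w'\ge w$, we have $I(w')\subseteq I(w)$, and every pair counted for $w'$ is also counted for $w$. This contradicts minimality.

Put $g_j=\psi_{\mathcal M_j}$, so that $K=\mathbf R^n$. Put $f_i=\varphi_{\mathcal N_i}$ for $i\in I(w)$, and $f_i=\psi_{\mathcal N_i}$ otherwise. Then $G$ is non-degenerate at infinity and $\max_if_i\ge1$.

Let $x\in\mathbf R^n$ and $x(t)=t^w\cdot\mathbf 1$. We compare $f_i(x(t))$ with $f_i(x)$.

- If $i\notin I(w)$, then $f_i(x(t))\to-\infty$.
- If $i\in I(w)$ and $f_i(x)>1$, then $f_i(x(t))\to1<f_i(x)$.
- If $i\in I(w)$ and $f_i(x)=1$, then $x_k\neq0$ for $k\in J_i$. By (3.2) and (3.4), $w\perp\mathcal N_i$. Hence $f_i(x(t))=1$ for all $t$.

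For large $t$, we thus have $f(x(t))\le f(x)$, with strict inequality for $i\notin I(w)$. So no $x$ is Pareto efficient.

*Case 2: (A1) holds, and some $w\in C^\circ$ has no splitting set.* Let $J=J(w)$. If $w$ is not orthogonal to $C\cap\mathbf R^J$, put $A=\emptyset$.

Otherwise, apply Lemma 2.11 to $L_0=L(C^w)$ and $L_j=L(\mathcal M_j^w)$. The resulting set $B$ satisfies (b), so it must violate (a). Thus there is $j_0\in B$ with $w\not\perp\mathcal M_{j_0}\cap\mathbf R^J$. Take $A\ni j_0$ and vectors $\nu_j$ as in Lemma 2.11(ii).

In either situation, take the $g_j$ from Lemma 3.7 and put $f_i=\varphi_{\mathcal N_i}$. By Lemma 3.7(iii), $G$ is non-degenerate at infinity.

For $z$ as in Lemma 3.7(iv), formula (2.2) gives $t^w\cdot z\in K$ for large $t$, and $f(t^w\cdot z)\to f_w(z)$. Letting $z\to\mathbf 1$ shows that $(1,\dots,1)$ lies in the closure of $f(K)$. It therefore suffices to prove that $f_i>1$ on $K$ for every $i$, since then no point is weakly Pareto efficient.

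Suppose that $x\in K$ and $f_i(x)=1$. By (A1), $\mathcal N_i^w$ generates the cone $C^w$. The equations $x^v=c_v$ therefore give

$$x_k\ne0\quad(k\in\operatorname{var}(C^w)),\qquad\langle\nu,\log|x|\rangle=0\quad(\nu\in L(C^w)).$$

Together with Lemma 3.7(i), this shows that $x_k\ne0$ for all $k\in J$. By (3.2), $w$ is orthogonal to $\mathcal N_i\cap\mathbf R^J$, and hence to $C\cap\mathbf R^J$. So we are in the second situation, and

$$\sum_{j\in A}\langle\nu_j,\log|x|\rangle=0.$$

By Lemma 3.7(ii), every term is nonpositive, so every term is zero. Hence $x^v=0$ for all $v\in V_{j_0}\setminus V_{j_0}^w$. Now (3.2) gives $w\perp\mathcal M_{j_0}\cap\mathbf R^J$, contrary to the choice of $j_0$. □

Say that a tuple has the *Frank–Wolfe property* if $SOL^s(K,f)\ne\emptyset$ whenever $G$ has this tuple, $G$ is non-degenerate at infinity, $K\neq\emptyset$, and $f$ is weakly section-bounded from below on $K$. Theorems 3.3 and 3.8, together with Remark 2.7, give the following characterization.

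**Corollary 3.9.** *A tuple of even Newton polyhedra at infinity has the Frank–Wolfe property if and only if it is admissible. An arbitrary tuple is admissible if and only if all its positive integer dilates have the Frank–Wolfe property.*

**Remark 3.10.**

(i) By Proposition 2.8, for $p=0$ and even polyhedra the property holds exactly when $C_1=\dots=C_s=\mathbf R^n_+\cap L$ for some subspace $L$.

(ii) For any $p$ and even polyhedra, if some $\mathcal N_i$ has dimension $n$, the property holds exactly when all the $\mathcal N_i$ are convenient. This follows from Propositions 2.8 and 2.9, and it accounts for [10, Example 3.5].

(iii) Evenness cannot be dropped from Theorem 3.8. If $s=1$, $p=0$ and $\mathcal N_1$ has a vertex with an odd coordinate, then (2.2) shows that $f_1$ is never bounded from below. The property then holds vacuously. We do not classify the tuples that have such vertices in general.

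The next example shows that convenience of the constraints does not replace (A2).

**Example 3.11.** Let $f_1=1+(x_1-1)^2$ and $g_1=(x_1^2-1)x_2^2+x_1^2+5$. The face polynomials of $f_1$ have no zeros in $\mathbf T$. For $w\neq0$, those of $g_1$ are monomials or binomials. So $G$ is non-degenerate at infinity, and $g_1$ is convenient.

For $w=(0,1)$, we have $L(C^w)=L(\mathcal M_1^w)=\mathbf Re_1$ and $d(w,\mathcal M_1)=2$. Thus $B=\emptyset$ violates (b), and $B=\{1\}$ violates (a). Indeed, $K$ projects onto the interval $-1<x_1<1$, and $f_1$ does not attain its infimum on $K$.

### 3.3 Frank–Wolfe type theorems for objectives with different cones

Condition (A1) can be omitted if we strengthen the boundedness assumption or weaken the solution concept. The conditions in this subsection are only claimed to be sufficient.

**Theorem 3.12.** *Assume that $G$ is positively non-degenerate, that its tuple satisfies (A2), and that $[f(K)]_{b'}$ is bounded. Then for every $x\in K$ with $f(x)<b'$ there is $x^*\in SOL^s(K,f)$ with $f(x^*)\le f(x)$.*

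*Proof.* If $[f(K)]_{f(x)}$ were not compact, Lemma 3.2 would show that $[f(K)]_{b'}$ is unbounded. We conclude as in the implication (ii) ⇒ (iii) of Theorem 3.3. □

The next proof uses translations of the objectives. Without convenience, a translation can destroy non-degeneracy [10, Example 3.9]. We show that almost every translation preserves it.

**Theorem 3.13.** *Assume that $G$ is non-degenerate at infinity. Assume also that, for every $r\in[s]$, the single-objective tuple*

$$(\mathcal N_r;\ \mathcal N_1,\dots,\mathcal N_{r-1},\mathcal M_1,\dots,\mathcal M_p)$$

*is admissible. Then $f$ is weakly section-bounded from below on $K$ if and only if $SOL^w(K,f)\ne\emptyset$.*

*Proof.* "⇐": This is contained in Proposition 2.2.

"⇒": We first show that $(f-b,g_1,\dots,g_p)$ is non-degenerate at infinity for almost all $b\in\mathbf R^s$. The Newton polyhedra do not depend on $b$. Fix $w$ as in Definition 2.3, and let $I=\{i:d(w,\mathcal N_i)=0\}$. The translation replaces $f_{i,w}$ by $f_{i,w}-b_i$ for $i\in I$ and leaves the other face polynomials unchanged.

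By non-degeneracy, any subfamily of the unchanged face polynomials has independent differentials along its common zero set $Y\subseteq\mathbf T$. So $Y$ is a manifold. By Sard's theorem, for each nonempty $I'\subseteq I$, almost every $(b_i)_{i\in I'}$ is a regular value of $(f_{i,w})_{i\in I'}$ on $Y$. Only finitely many such maps occur, and the assertion follows.

By Proposition 2.2, we can choose such a $b$ with $b_i<\inf_K\max_lf_l$ for all $i$. Put

$$K^r=\{x\in K:f_i(x)\le b_i\text{ for }i\le r\}.$$

Then $K^0=K\neq\emptyset$ and $K^s=\emptyset$. Choose $r$ with $K^{r-1}\ne\emptyset$ and $K^r=\emptyset$. Then $f_r-b_r>0$ on $K^{r-1}$.

Any subfamily of a non-degenerate map is non-degenerate. So Theorem 3.3, applied with one objective, gives a minimizer $x^*$ of $f_r$ on $K^{r-1}$. A point $x\in K$ with $f(x)<f(x^*)$ would lie in $K^{r-1}$ and have a smaller value of $f_r$. Hence $x^*\in SOL^w(K,f)$. □

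Combining Theorem 3.13 with Proposition 2.9 gives a non-convex counterpart of [10, Theorem 3.2].

**Corollary 3.14.** *Assume that $G$ is non-degenerate at infinity and that the Newton polyhedron of each component is a coordinate simplex, each in its own set of variables. Then $f$ is weakly section-bounded from below on $K$ if and only if $SOL^w(K,f)\ne\emptyset$.*

**Example 3.15.** Let $K=\mathbf R^2$ and $f=(1+x_1^2,\,-1-x_2^2)$. Corollary 3.14 applies, and $SOL^w(K,f)=\{0\}\times\mathbf R$. However, $SOL^s(K,f)=\emptyset$, because increasing $|x_2|$ lowers $f_2$ without changing $f_1$. So $SOL^w$ cannot be replaced by $SOL^s$ in Theorem 3.13 or Corollary 3.14.

## References

[1] E.G. Belousov and D. Klatte, A Frank–Wolfe type theorem for convex polynomial programs, *Comput. Optim. Appl.* 22 (2002) 37–48.

[2] S.T. Dinh, H.V. Hà and T.S. Pham, A Frank–Wolfe type theorem for nondegenerate polynomial programs, *Math. Program.* 147 (2014) 519–538.

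[3] B. El Hilany and E. Tsigaridas, Bounds on the infimum of polynomials over a generic semi-algebraic set using asymptotic critical values, arXiv:2407.17093, 2024.

[4] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.* 3 (1956) 95–110.

[5] D. Geiger, C. Meek and B. Sturmfels, On the toric algebra of graphical models, *Ann. Statist.* 34 (2006) 1463–1492.

[6] L. Jiao, J.H. Lee and T.S. Pham, Pareto optimality under nondegeneracy at infinity, arXiv:2610.24983, 2026.

[7] D.S. Kim, T.S. Pham and N.V. Tuyen, On the existence of Pareto solutions for polynomial vector optimization problems, *Math. Program.* 177 (2019) 321–341.

[8] J.H. Lee, X. Li and T.S. Pham, An extension of the Frank–Wolfe theorem, arXiv:2612.08692, 2026.

[9] D.Y. Liu, Existence of solutions and relative regularity conditions for polynomial vector optimization problems, arXiv:2508.04991, 2025.

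[10] D.Y. Liu, L. Huang and R. Hu, Frank–Wolfe type theorems for polynomial vector optimization problems, *Pac. J. Optim.* 19 (2023) 463–475.

[11] A. Némethi and A. Zaharia, On the bifurcation set of a polynomial function and Newton boundary, *Publ. Res. Inst. Math. Sci.* 26 (1990) 681–689.

[12] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, Oxford, 2011.

[13] T.S. Pham, Optimality conditions for minimizers at infinity in polynomial programming, *Math. Oper. Res.* 44 (2019) 1381–1395.
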